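# Finding Heavy Hitters in Noisy Populations of Rankings and Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a population in which each individual holds a hidden ranking of $n$ items and reports it through Mallows noise. The goal is a short list containing every ranking held by an $\alpha$ fraction of the population. For a common dispersion bounded away from one, we find such a list in time $\mathrm{poly}(n,1/\alpha)$, with no bound on the number of hidden rankings. This gives a polynomial-time algorithm for enumerating heavy hitters among strings with flipped bits, where Batman et al. (2013) obtained quasi-polynomial time. The method extends to mixtures of $k$ Mallows models with *unknown and unequal* dispersions bounded away from one. We enumerate their centers and learn them in total variation in time $\mathrm{poly}(n,k,1/\varepsilon)$, whereas earlier bounds are exponential in $k$. When $n$ exceeds a polynomial in the inverse weights and accuracy, we also recover the parameters, and we prove that a condition of this form is necessary.

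## 1 Introduction

Ranked data arise in elections, surveys, web search and recommendation. The standard noise model is due to Mallows (1957). An individual has a central ranking, and the probability of a report decays exponentially in its Kendall tau distance from that center. The rate of decay is set by a parameter called the *dispersion*.

However, real populations do not share one center. The usual remedy is a mixture of $k$ Mallows models, and the known algorithms for general mixtures take time at least exponential in $k$. A small $k$ is also a strong assumption, since a few popular opinions often come with a long tail of rare ones.

*Motivating example:* Consider a service that asks its users to rank films. Several tastes are each shared by one percent of the users, while many other users have tastes of their own. The service wants a short list that contains each popular taste exactly. It should not have to model the tail to get this list.

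The tail is hard to ignore, because many rare centers can together imitate a popular one in low-order statistics. We show that a rare center can lend support to many candidates only if a simple linear test detects it. The tests are computed from the candidates alone, so we can filter out the harmful part of the tail without learning it.

### 1.1 Our Contribution

*Algorithm:* We propose Extend-Filter-Prune (EFP), which grows a list of candidate prefixes one position at a time. Whenever the list is too long, one of three tests identifies a candidate that is safe to delete (Section 3).

*Unbounded Populations:* For a common, unknown dispersion, EFP lists all $\alpha$-heavy centers in polynomial time. The list has size $\mathrm{poly}(1/\alpha)$, independent of $n$ and of the number of centers. The same holds for strings under a known flip probability below $1/2$ (Theorem 4).

*Unequal Dispersions:* For $k$ components with unknown dispersions, we enumerate the heavy centers and learn the distribution in polynomial time (Theorem 6). This needs no separation, no minimum weight and no relation between $n$ and $k$.

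*Parameter Recovery:* If all weights are at least $\varepsilon$ and $n\ge\varepsilon^{-C}$, we recover the centers exactly, and their weights and dispersions to within $\varepsilon$ (Theorem 7). For $n=\varepsilon^{-1/6}$ this task needs superpolynomially many samples (Theorem 8).

Throughout, dispersions are at most $1-\mu$ for a fixed $\mu>0$. The exponent of $n$ in our running times is absolute. The other exponents depend on $\mu$, and we do not optimize them.

### 1.2 Related Work

*Population Recovery:* Dvir et al. (2012) introduced the problem of learning a distribution on strings from corrupted samples, along with the strategy of extending and pruning prefixes. Moitra and Saks (2013) solved it for erasures. For bit flips and support size $k$, the results of Wigderson and Yehudayoff (2012) and Lovett and Zhang (2015) led to the polynomial bound of De, Saks and Tang (2016).

Without a support bound, estimating the weights needs $\exp(\Omega(n^{1/3}))$ samples (Polyanskiy et al., 2017; De, O'Donnell and Servedio, 2020). The closest work to ours is Batman et al. (2013), who asked only for a list containing the heavy strings. They obtained polynomial time for erasures and quasi-polynomial time for bit flips. To our knowledge, a polynomial bound for bit flips has remained open.

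*Mallows Mixtures:* Awasthi et al. (2014) learn two components, and Chierichetti et al. (2015) cluster well-separated ones. Liu and Moitra (2018) handle any constant $k$ when $n\ge10k^2$, in polynomial time whose degree grows with $k$. They allow dispersions close to one, which we do not. For separated dispersions bounded away from one, their running time is a fixed polynomial in $n$ times a factor exponential in $k^2$.

Mao and Wu (2022) need only $O(\log n)$ samples for constant $k$ and a known common dispersion. De, O'Donnell and Servedio (2018) obtain $n^{O(\log k)}$ time for other noise models on permutations.

*Techniques:* Conditioning on adjacent pairs and cancelling noise with a signed vector both appear in Liu and Moitra (2018). Our weight estimator follows the plan of Lovett and Zhang (2015) and De, Saks and Tang (2016). The new ingredients are a filter built from the candidates, an estimate of the dispersion of a single sample, and a dimension-free bound on the inverse of a Mallows shuffle.

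### 1.3 Preliminaries and Notation

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. A ranking $\pi\in S_n$ places item $\pi(i)$ at position $i$, and $(\sigma\tau)(i)=\sigma(\tau(i))$. The Kendall tau distance $d(\sigma,\pi)=\mathrm{inv}(\sigma^{-1}\pi)$ counts the pairs of items ordered differently.

A *prefix* is a sequence of distinct items. For a prefix or ranking $x$, write $x[i]=\{x(1),\dots,x(i)\}$ for its top set at *cut* $i$. Let
$$S(x,x')=\{i: x[i]\ne x'[i]\},$$
where $i$ ranges up to the shorter length. We call $|S(x,x')|$ the *cut distance*. It is positive for distinct prefixes of equal length.

The letters $C,c$ denote positive constants that depend only on $\mu$ and may change between lines. Subscripted constants are fixed. Running times count arithmetic operations and include the samples drawn.

## 2 Problem Setup

### 2.1 Mallows Populations

The Mallows distribution $M(y,q)$ gives $\pi$ probability $q^{d(y,\pi)}/Z_n(q)$, where $Z_n(q)=\prod_{i=1}^n(1+q+\dots+q^{i-1})$ and $0^0=1$. A *population* is a distribution $\nu$ over pairs $(y,q)$. To generate a sample, we draw $(y,q)\sim\nu$ and then $\pi\sim M(y,q)$. The learner sees only $\pi$, whose law is denoted by $D$. The population has *$k$ components* if $\nu$ has at most $k$ atoms.

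**Assumption 1 (Bounded Noise).** *There is a known $\mu\in(0,1/2]$ such that $0\le q\le1-\mu$ almost surely.*

We write $p_i(q)=Z_i(q)Z_{n-i}(q)/Z_n(q)$ and $p=e^{-2/\mu}$. Appendix B.1 shows that $p_i(q)$ is the probability that $\pi[i]=y[i]$, and that it is at least $p$.

### 2.2 Heavy Hitters and Enumeration

Fix $\alpha\in(0,1/2]$. A prefix or ranking $x$ is *$\alpha$-heavy* if $y$ begins with $x$ with probability at least $\alpha$. The *enumeration problem* is to output a list that contains every $\alpha$-heavy ranking.

**Strings as a Special Case:** Encode $b\in\{0,1\}^m$ by the ranking $y_b\in S_{2m}$ that swaps $2i-1$ and $2i$ exactly when $b_i=1$. Apply the factorization in Appendix B.1 at the even cuts. It writes a sample from $M(y_b,q)$ uniquely as $y_{b'}u$. Here $b'$ is $b$ with each bit flipped independently with probability $q/(1+q)$, and $u$ is independent, with an efficiently samplable law that does not depend on $b$.

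For known $q$, noisy strings and their Mallows encodings can therefore be simulated from each other. In particular, the $\exp(\Omega(n^{1/3}))$ lower bound for estimating weights applies to rankings too.

**Necessity of a Restriction:** We cannot allow both arbitrarily many components and arbitrary dispersions. Let $D=M(\mathrm{id},1/2)$ and $h=\lfloor\log_2(1/\alpha)\rfloor$. If $d(y,\mathrm{id})\le h$, then $D-\alpha M(y,1/2)$ is nonnegative, so it is a combination of noiseless components. Thus each of at least $\binom{\lfloor n/2\rfloor}{h}$ rankings is heavy in some population with the same law $D$. We therefore restrict the dispersions in Section 3 and the number of components in Section 4.

## 3 Heavy Hitter Algorithm

EFP uses the parameters
$$r=\lceil C_1\log(1/\alpha)\rceil,\qquad \kappa=\alpha(\mu p^2)^r,\qquad N=\lceil e^{Ar}\rceil,\qquad t=C_2\sqrt{\log N},$$
$$K_1=\lceil8/\alpha\rceil,\qquad K_2=\lceil4/\kappa\rceil,\qquad B=2\cdot4^r(r+1)K_1K_2N.$$
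The constants $C_1,C_0,C_2,A\ge1$ depend only on $\mu$ and are chosen in that order, with $C_0$ appearing below. Thus $B$ and $1/\kappa$ are at most $\alpha^{-C}$. EFP also needs a rough reading of each sample's dispersion.

**Definition 2 (Gauge).** *A function $\ell:S_n\to[0,1-\mu]$ is a gauge with tolerance $\delta$ if*

- *(G1) $\mathbb P(|\ell(\pi)-q|>\delta)\le\kappa/16$;*
- *(G2) $|\ell(\pi)-\ell(\pi')|\le\delta$ whenever $d(\pi,\pi')\le\min(r,n)$;*
- *(G3) $\delta^2\min(n,rN)\le C_0r$.*

Suppose the list holds more than $B$ prefixes of length $j$. The first applicable test below selects a group of them and gives each member $x$ a score $\Psi_x(\pi)\in[-1,1]$.

*Test 1 (Distant Candidates):* Greedily select prefixes at pairwise cut distance greater than $r$. If $K_1$ are found, they form the group. The score $\Psi_x$ indicates that $\pi$ is strictly closer in cut distance to $x$ than to any other member.

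Otherwise, some selected $x_0$ has more than $B/K_1$ listed prefixes within cut distance $r$. We restrict attention to these, and write $S_x=S(x,x_0)$.

*Test 2 (Equal Cut Sets):* If $K_2$ of them have the same $S_x$, they form the group. The score $\Psi_x$ indicates that $\pi[i]=x[i]$ for all $i\in S_x$.

*Test 3 (Many Signatures):* Split $S_x$ into maximal runs of consecutive cuts, and ignore the run containing $j$ if there is one. For each other run $[a,b]$, the prefixes $x$ and $x_0$ hold the same items in positions $a,\dots,b+1$, in different orders. Take the first $i\in[a,b]$ such that $x_0$ ranks $x(i+1)$ before $x(i)$. Call the positions $(i,i+1)$ a *marked pair*. Its *label* is the position $h\in[a,b]$ of $x(i+1)$ in $x_0$. The set of labels is the *signature* $F_x$.

By Lemma 11, there are $N$ prefixes with distinct signatures of a common size $s\le r$. They form the group. Let $N_I$ count the signatures in the group that contain a set $I$. For each proper subset $I$ of one of these signatures, define the unit vector
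$$w^I_h=\sqrt{\frac{N_{I\cup\{h\}}}{(s-|I|)N_I}}\quad(h\notin I),\qquad w^I_h=0\quad(h\in I).$$
Let $\mathcal W$ be the set of these vectors. A ranking $\rho$ *passes the filter* if
$$T_w(\rho):=\sum_i w_i\big(p_i(\ell(\rho))-\mathbf 1\{\rho[i]=x_0[i]\}\big)\le2t\qquad\text{for all }w\in\mathcal W.$$

Let $U_x$ be the event that $\pi$ holds the same two items as $x$ at every marked pair, in either order. On $U_x$, let $\pi^x$ be $\pi$ with these pairs put in the order of $x$, and let $e_x$ be the number of swaps this takes. With $\hat q=\max(\ell(\pi^x)-2\delta,0)$, the score is
$$\Psi_x(\pi)=\mathbf 1\{U_x\}\,\mathbf 1\{\pi^x\text{ passes}\}\,(-\hat q)^{e_x}.$$

> **Algorithm 1** EFP: Extend-Filter-Prune
>
> 1. **Input:** threshold $\alpha$, gauge $\ell$, tolerance $\delta$.
> 2. **Initialize:** $L=\{\text{empty prefix}\}$.
> 3. **For** $j=1,\dots,n$:
>    - Replace $L$ by all one-item extensions of its members.
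>    - **While** $|L|>B$:
>      - Select a group by the first applicable test.
>      - Estimate each $\mathbb E\Psi_x$ to within $\kappa/8$ from fresh samples.
>      - Delete a group member with the lowest estimate.
> 4. **Return** $L$.

### 3.1 Enumeration Analysis

**Theorem 3.** *EFP returns at most $B\le\alpha^{-C}$ rankings, using $n^{O(1)}\alpha^{-C}$ time and evaluations of $\ell$. Under Assumption 1, if $\ell$ is a gauge, then with probability at least $0.99$ the list contains every $\alpha$-heavy ranking.*

The proof is in Appendix B. When the dispersion is common, a constant function serves as the gauge.

**Theorem 4.** *Let $\nu$ be any population whose members share an unknown dispersion $q\le1-\mu$. In time $n^{O(1)}\alpha^{-C}$ one can output at most $\alpha^{-C}$ rankings that, with probability at least $0.99$, include every $\alpha$-heavy ranking. The same holds for any distribution on $\{0,1\}^n$ observed under a known, fixed flip probability below $1/2$.*

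*Proof.* Put $\delta=(rN)^{-1/2}$. Run EFP once for each constant function $\ell$ whose value lies on a grid of spacing $\delta$, and merge the lists. One of these functions is a gauge, and every run obeys the size and time bounds. For strings, use the encoding of Section 2.2. ∎

**Remark on Scaling:** Neither bound depends on the number of centers, which can be $n!$. Merging $O(\log(1/\beta))$ independent lists lowers the failure probability to $\beta$.

## 4 Algorithm for Unknown and Unequal Dispersions

### 4.1 The Dispersion of a Single Sample

Let $v(q)$ be half the expected Kendall distance between two independent samples of $M(y,q)$. It does not depend on $y$, and it is strictly increasing (Appendix C.1). Draw reference samples $\pi_1,\dots,\pi_m$ from $D$, and define
$$\hat v(\pi)=\tfrac12\min_a\max_{b\ne a}\big[d(\pi,\pi_a)+d(\pi,\pi_b)-d(\pi_a,\pi_b)\big].$$
Clip $\hat v(\pi)$ to $[v(0),v(1-\mu)]$ and apply $v^{-1}$ to obtain $\ell(\pi)$. This does not require deciding which references share a component with $\pi$, which may be impossible.

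**Lemma 5.** *Let $\nu$ have $k$ components, let $\eta\in(0,1/2]$, and take $m=\lceil200k/\eta\rceil$. Then $|\ell(\pi)-\ell(\pi')|\le C\,d(\pi,\pi')/n$. With probability at least $0.99$ over the references,*
$$\mathbb P\Big(|\ell(\pi)-q|>C\sqrt{\log(k/\eta)/n}\Big)\le\eta.$$

### 4.2 Learning Guarantees

**Theorem 6.** *Under Assumption 1, let $\nu$ have $k$ components with unknown dispersions, and let $\varepsilon\in(0,1/2]$. In time $n^{O(1)}(k/\varepsilon)^C$, with probability at least $0.9$, one can output*

1. *a list of at most $(k/\varepsilon)^C$ rankings that contains every $\varepsilon$-heavy ranking;*
2. *a mixture of at most $n(k/\varepsilon)^C$ Mallows models within total variation distance $\varepsilon$ of $D$.*

The proofs are in Appendix C.

**Remark on Tolerance:** The error in Lemma 5 can be far larger than the signal $\kappa$. EFP tolerates this because $\hat q$ is a deliberate underestimate. Outside a rare event, the error can only raise an expected score, and the filter bounds the average rise over the group.

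## 5 Recovering Weights and Dispersions

For a center $x$, let $W(x)=\mathbb P(y=x)$ and $\bar q(x)=\mathbb E[q\mid y=x]$. When the components have distinct centers, these are their weights and dispersions.

**Theorem 7.** *Under Assumption 1, suppose every component has weight at least $\varepsilon\in(0,1/2]$, and that $n\ge\varepsilon^{-C}$. In time $n^{O(1)}\varepsilon^{-C}$, with probability at least $0.9$, one can output the exact set of centers, together with each $W(x)$ and $\bar q(x)$ to within $\varepsilon$.*

The condition on $n$ cannot be replaced by a subpolynomial one.

**Theorem 8.** *For all large $n$ there are two populations, each with at most $n^2$ components, weights at least $n^{-6}$ and dispersions at most $1/2$, with the following properties. Their sets of centers differ, and their laws are within total variation distance $\exp(-c(\log n/\log\log n)^2)$.*

Identifying the centers therefore takes superpolynomially many samples in this regime, although Theorem 6 lists them in polynomial time. The proofs are in Appendices D and E.

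## 6 Conclusion and Future Work

We gave a polynomial-time algorithm that enumerates heavy hitters among noisy rankings or strings, and used it to learn Mallows mixtures with unequal dispersions. We would like to determine the optimal list size and the exact threshold on $n$ between Theorems 7 and 8. Our results also leave open the case of dispersions that tend to one as $n$ grows.

## A Notations

| Notation | Meaning |
|---|---|
| $y,\ q,\ \pi$ | Hidden center, hidden dispersion, observed ranking |
| $x,\ x_0$ | Candidate prefix, reference prefix |
| $S(x,x')$ | Cuts at which the top sets differ |
| $p_i(q),\ p$ | Probability that noise preserves cut $i$, and its lower bound |
| $\ell,\ \delta$ | Gauge and its tolerance |
| $F_x,\ \mathcal W$ | Signature of $x$, filter vectors |

## B Proof of Theorem 3

**Proof Sketch:**

1. **Concentration:** Weighted sums of cut indicators are subgaussian, uniformly in $n$.
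2. **Intermediate Lemmas:** One of the three tests always applies. A vector that correlates with many signatures has a large inner product with some filter vector.
3. **Good Event Construction:** With high probability, the gauge and all filter statistics are accurate.
4. **Safe Deletion:** In each test, a heavy candidate scores higher than the group average.

### B.1 Factorization at Cuts

Write $\pi=y\tau$ with $\tau\sim M(\mathrm{id},q)$. A set $S\subseteq[n-1]$ splits $[n]$ into intervals, which we call blocks. Let $\mathcal B_S$ be the group of permutations preserving each block. Call $u$ an *$S$-shuffle* if the values of each block appear in increasing order in $u(1),\dots,u(n)$.

Sorting the values within each block shows that every $\tau$ is uniquely a product $\sigma u$ of some $\sigma\in\mathcal B_S$ and an $S$-shuffle $u$, with $\mathrm{inv}(\tau)=\mathrm{inv}(\sigma)+\mathrm{inv}(u)$. Hence $\sigma$ and $u$ are independent, and $\sigma$ consists of independent Mallows permutations of the blocks. Taking inverses gives a mirrored factorization of the form $\tau=u^{-1}\sigma$.

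For $S=\{i\}$, the mirrored factor $u$ is in bijection with $\tau[i]$. So for every set $I$ of $i$ items,
$$\mathbb P(\pi[i]=I\mid y,q)=p_i(q)\,q^{e},\tag{1}$$
where $e\ge0$ is an integer that vanishes exactly when $I=y[i]$.

For $0\le q<1$, the inequality $1-q^l\ge lq^{l-1}(1-q)$ gives
$$-\sum_{m\ge1}\log(1-q^m)=\sum_{l\ge1}\frac{q^l}{l(1-q^l)}\le\frac2{1-q}.$$
Therefore
$$p_i(q)=\prod_{m=1}^i\frac{1-q^m}{1-q^{n-i+m}}\ge e^{-2/(1-q)}.\tag{2}$$
Differentiating the product gives $|p_i'|/p_i\le2/\mu^3$ under Assumption 1. Finally, conditioning on one cut at a time gives
$$\mathbb P(\pi[i]=y[i]\text{ for all }i\in S\mid y,q)\ge p^{|S|}.\tag{3}$$

### B.2 A Concentration Bound

**Lemma 9.** *Let $\pi\sim M(y,q)$ with $q\le1-\mu$, and let $z>0$.*

*(a) If $\phi(\pi)=\sum_iw_i\mathbf 1\{\pi[i]=I_i\}$ for fixed sets $I_i$ and a nonnegative unit vector $w$, then $\mathbb P(|\phi-\mathbb E\phi|\ge z)\le2e^{-cz^2}$.*

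*(b) If $\phi$ is $1$-Lipschitz for $d$, then $\mathbb P(|\phi-\mathbb E\phi|\ge C\sqrt{nz}+Cz)\le2e^{-z}$.*

*Proof.* Let $g_j=|\{i>j:\tau(i)<\tau(j)\}|$, so that $\tau(j)$ is the $(g_j+1)$-th smallest unused value. These variables sum to $\mathrm{inv}(\tau)$. They are independent, with $\mathbb P(g_j=g)\propto q^g$ on $\{0,\dots,n-j\}$ (Fligner and Verducci, 1986). In particular, $\mathbb P(g_j=0)\ge\mu$ and $\mathbb P(g_j\ge g)\le(1-\mu)^g$. Set $g_j=0$ for $j>n$.

Replace $g_j$ by an independent copy $g_j'$ to obtain $\tau'$. After step $j$, the two sorted lists of unused values differ only in their first $\max(g_j,g_j')$ entries. Deleting the same index from both lists never lengthens this initial segment, and deleting the first entry shortens it.

Let $\Theta_j$ be the least $l\ge0$ such that $g_{j+1},\dots,g_{j+l}$ contain $\max(g_j,g_j')$ zeros. Then $\tau$ and $\tau'$ agree outside positions $j,\dots,j+\Theta_j$. It follows that $\tau[i]=\tau'[i]$ unless $j\le i<j+\Theta_j$. A pair ordered differently lies inside this window and is an inversion of $\tau$ or of $\tau'$, so
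$$d(\tau,\tau')\le\Lambda_j:=g_j+g_j'+2\sum_{l=1}^{\Theta_j}g_{j+l}.$$

We have
$$\mathbb P(\Theta_j>l)\le\mathbb P\big(\max(g_j,g'_j)>\mu l/2\big)+\mathbb P\big(\mathrm{Bin}(l,\mu)<\mu l/2\big)\le Ce^{-cl}.$$
A Chernoff bound for $g_{j+1}+\dots+g_{j+l}$ then gives $\mathbb P(\Lambda_j>l)\le Ce^{-cl}$ as well.

Suppose $|\phi(y\tau)-\phi(y\tau')|\le\Delta_j$, where $\Delta_j$ is independent of $g_1,\dots,g_{j-1}$. Given those variables, the difference is symmetric. Jensen's inequality for the Doob martingale increments gives
$$\mathbb Ee^{\beta(\phi-\mathbb E\phi)}\le\prod_j\mathbb E\cosh(\beta\Delta_j)\le\exp\Big(\beta^2\sum_j\mathbb E\big[\Delta_j^2e^{|\beta|\Delta_j}\big]\Big).$$
For (b), take $\Delta_j=\Lambda_j$. The bound is $e^{Cn\beta^2}$ for $|\beta|\le c$, and Chernoff's method applies.

For (a), we split the coordinates as in Dedecker and Gouëzel (2015). Fix a small constant $a>0$. The coordinates with $|\beta|w_i>a$ contribute at most $\sum|\beta|w_i\le\beta^2/a$ to the exponent. Set them to zero, and take $\Delta_j=\sum_{0\le l<\Theta_j}w_{j+l}$. Then $|\beta|\Delta_j\le a\Theta_j$, and Cauchy–Schwarz gives
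$$\sum_j\mathbb E\big[\Delta_j^2e^{|\beta|\Delta_j}\big]\le\sum_j\sum_{l\ge0}w_{j+l}^2\,\mathbb E\big[\Theta_je^{a\Theta_j}\mathbf 1\{\Theta_j>l\}\big]\le C.$$
So the moment generating function is at most $e^{C\beta^2}$ for every $\beta$. ∎

### B.3 Intermediate Lemmas

**Lemma 10.** *There is $c_1\in(0,1]$ with the following property. Let $x,x'$ be prefixes of equal length at cut distance $h$, and let $y$ begin with $x$. Then $\pi\sim M(y,q)$ is strictly closer in cut distance to $x$ than to $x'$ with probability at least $1-4e^{-c_1h}$.*

*Proof.* Only the cuts in $S(x,x')$ matter. On these cuts, (1) and (2) show that the expected number of agreements with $x$ exceeds that with $x'$ by at least $\mu ph$. Apply Lemma 9(a) to both counts, with weights $h^{-1/2}$ and $z=\mu p\sqrt h/2$. ∎

We fix $C_1$ so that $4K_1e^{-c_1r}\le1/2$.

**Lemma 11.** *If Tests 1 and 2 do not apply, there are $N$ prefixes with distinct signatures of a common size $s\le r$.*

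*Proof.* There are more than $B/(K_1K_2)=2\cdot4^r(r+1)N$ distinct sets $S_x$. Given a signature of size $s$, the set $S_x$ is determined by how far each run extends on either side of its label, and by the length of the ignored run. These are $2s+1$ nonnegative integers with sum at most $r-s$. They can be chosen in $\binom{r+s+1}{2s+1}\le2\cdot4^r$ ways. So there are more than $(r+1)N$ distinct signatures, and their sizes lie in $\{0,\dots,r\}$. ∎

**Lemma 12.** *In Test 3, every nonnegative vector $u$ satisfies*
$$\frac1N\sum_x\prod_{h\in F_x}u_h\le\frac{\big(\max_{w\in\mathcal W}\langle w,u\rangle\big)^s}{\sqrt{N\,s!}}.$$

*Proof.* Let $(h_1,\dots,h_s)$ be an ordering of a signature, and put $I_l=\{h_1,\dots,h_{l-1}\}$. The signatures are distinct, so the product $\prod_lw^{I_l}_{h_l}$ telescopes to $(Ns!)^{-1/2}$. Summing over all orderings of all signatures,
$$\frac{s!}{\sqrt{Ns!}}\sum_x\prod_{h\in F_x}u_h=\sum_{(h_1,\dots,h_s)}\prod_{l=1}^sw^{I_l}_{h_l}u_{h_l}.$$
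Sum over $h_s$, then over $h_{s-1}$, and so on. Each step contributes a factor of at most $\max_w\langle w,u\rangle$. ∎

### B.4 Good Event Construction

Consider Test 3, and let $Y=S(y,x_0)$. For $w\in\mathcal W$, define
$$X_w=\sum_iw_i\big(p_i(q)-\mathbf 1\{\pi[i]=x_0[i]\}\big),\qquad m_w=\mathbb E[X_w\mid y,q].$$
By (1) and (2),
$$\mu p\,\langle w,\mathbf 1_Y\rangle\le m_w\le\langle w,\mathbf 1_Y\rangle.\tag{4}$$

Let $\mathcal G$ be the event that $|\ell(\pi)-q|\le\delta$ and $|X_w-m_w|\le C\sqrt{\log N}$ for all $w\in\mathcal W$. We have $|\mathcal W|\le N2^r$, $\log(1/\kappa)\le Cr$ and $r\le\log N$. So (G1), Lemma 9(a) and a union bound give
$$\mathbb P(\neg\mathcal G)\le\kappa/8$$
for a choice of $C$ that does not depend on $A$.

Each $w$ has at most $\min(n,rN)$ nonzero entries, so (G3) gives $\delta\|w\|_1\le\sqrt{C_0r}$.

On $\mathcal G\cap U_x$, condition (G2) gives $|\ell(\pi^x)-q|\le2\delta$. The rankings $\pi^x$ and $\pi$ differ at no more than $r$ cuts, so
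$$|T_w(\pi^x)-X_w|\le\sqrt r+C\delta\|w\|_1\le C\sqrt r.$$
We can therefore fix $C_2$, independently of $A$, so that on $\mathcal G\cap U_x$,
$$q-4\delta\le\hat q\le q,\qquad|T_w(\pi^x)-m_w|\le t\quad\text{for all }w\in\mathcal W.\tag{5}$$

### B.5 Safe Deletion

We show that, in each test, the mean score of a heavy member exceeds the group average by more than $\kappa/4$.

*Test 1.* The scores indicate disjoint events, so their average mean is at most $\alpha/8$. By Lemma 10, a heavy member has mean score at least $\alpha/2$.

*Test 2.* Two members agree outside their common set $S_x$, so they differ at a cut inside it. The events are again disjoint, and the average is at most $\kappa/4$. By (3), a heavy member has mean score at least $\alpha p^r\ge\kappa$.

*Test 3.* Condition on $y$, $q$, $U_x$ and $\pi^x$. The marked pairs are disjoint, and swapping one of them changes the relative order of only its two items. So their orders are independent, and each agrees with $y$ with probability $1/(1+q)$. Thus $\mathbb E\Psi_x=\mathbb E\Phi_x$, where
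$$\Phi_x=\mathbf 1\{U_x\}\,\mathbf 1\{\pi^x\text{ passes}\}\prod_{h\in F_x}\gamma_h$$
and
$$\gamma_h=\begin{cases}\dfrac{1-q\hat q}{1+q}&\text{if $y$ and $x$ order the two items of the pair labelled $h$ alike},\\[2mm]\dfrac{q-\hat q}{1+q}&\text{otherwise.}\end{cases}$$
Always $|\Phi_x|\le1$. On $\mathcal G\cap U_x$, (5) puts the first value in $[\mu,1]$ and the second in $[0,4\delta]$. Hence $\Phi_x\ge0$ on $\mathcal G$.

Suppose $x$ is heavy. If $y$ begins with $x$, then $Y=S_x$, and (4) gives $m_w\le\sqrt r\le t$. By (5), $\pi^x$ then passes on $\mathcal G\cap U_x$. Apply (3) at the cuts $i-1$ and $i+1$ around each marked pair. It shows that, with probability at least $\alpha p^{2s}$, the center $y$ begins with $x$ and $U_x$ occurs. Therefore
$$\mathbb E\Psi_x\ge\alpha p^{2s}\mu^s-2\,\mathbb P(\neg\mathcal G)\ge3\kappa/4.$$

We next bound the average. If the marked pair $(i,i+1)$ has label $h$, then $x(i+1)\in x_0[h]$ and $x(i)\notin x_0[h]$. So any $y$ that orders these items as $x$ does has $h\in Y$. On $\mathcal G$ this gives
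$$\Phi_x\le\prod_{h\in F_x}u_h,\qquad u=\mathbf 1_Y+4\delta\mathbf 1.$$
Suppose $\mathcal G$ holds and some $\Phi_x$ is nonzero. Then $\pi^x$ passes, so (5) gives $m_w\le3t$ for every $w$. By (4),
$$\langle w,u\rangle\le\frac{3t}{\mu p}+4\sqrt{C_0r}\le\sqrt{C_3Ar},$$
where $C_3\ge1$ does not depend on $A$. Since $r^s/s!\le e^r$, Lemma 12 shows that on $\mathcal G$,
$$\frac1N\sum_x\Phi_x\le\big(eC_3Ae^{-A}\big)^{r/2}.$$
As $\kappa\ge e^{-Cr}$, we can fix $A$ so that this is at most $\kappa/8$. Adding $\mathbb P(\neg\mathcal G)$, the average mean score is at most $\kappa/4$.

*Conclusion.* If all estimates are within $\kappa/8$, a heavy prefix never has the lowest estimate. Every prefix of a heavy ranking is heavy, so all heavy rankings survive. There are at most $n^2B$ deletions. By Hoeffding's inequality, $O(\kappa^{-2}\log(nB))$ fresh samples per deletion make all estimates accurate with probability $0.99$. Each deletion takes time $n^{O(1)}\alpha^{-C}$. ∎

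## C Proofs of Lemma 5 and Theorem 6

### C.1 Accuracy of the Gauge

Let $f_h(q)$ be the probability that a sample inverts two items whose positions in $y$ differ by $h$. Then
$$v(q)=\sum_{h=1}^{n-1}(n-h)f_h(q)(1-f_h(q)).$$
By Appendix B.1, the relative order of the $h+1$ items from one to the other is Mallows. Let $I$ count the inversions among them that involve either end item. The ends are inverted exactly when $I\ge h$.

The generating polynomial of $I$ is $Z_{h+1}/Z_{h-1}$, which has degree $2h-1$ and symmetric coefficients. The odds $f_h/(1-f_h)$ are the ratio of its terms of degree at least $h$ to its terms of lower degree. Hence $f_h$ is explicit, increasing and at most $1/2$. Each summand of $v$ is therefore increasing. Since $f_1=q/(1+q)$, we get $v'(q)\ge(n-1)\mu/8$. As $\hat v$ is $1$-Lipschitz, $\ell$ is $(C/n)$-Lipschitz.

Now condition on the components of $\pi$ and of the references. Represent a ranking by its $0/1$ vector of pairwise comparisons, so that $d$ is the squared Euclidean distance. Let $\mathbf m$ and $\mathbf m_a$ be the mean vectors of $\pi$ and $\pi_a$. The expected distance between two independent samples is the sum of their values of $v$ and the squared distance between their means. Thus
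$$\tfrac12\,\mathbb E\big[d(\pi,\pi_a)+d(\pi,\pi_b)-d(\pi_a,\pi_b)\big]=v(q)+\langle\mathbf m_a-\mathbf m,\mathbf m_b-\mathbf m\rangle.$$

Suppose a reference $a^*$ shares the component of $\pi$. The inner product vanishes when $a=a^*$ or $b=a^*$, so its min-max value is zero. If the weights are $\lambda_1,\dots,\lambda_k$, such a reference is missing with probability $\sum_l\lambda_l(1-\lambda_l)^m\le k/m\le\eta/200$.

We may assume $\log(k/\eta)\le n$, since the claim is trivial otherwise. Apply Lemma 9(b) to each argument of $d$ in turn. With probability at least $1-\eta/200$, all pairwise distances are within $C\sqrt{n\log(k/\eta)}$ of their means.

When both events hold, $|\ell(\pi)-q|\le C\sqrt{\log(k/\eta)/n}$. The total failure probability is at most $\eta/100$, and Markov's inequality over the references proves Lemma 5. ∎

### C.2 Enumeration

Take $\alpha=\min(\varepsilon,1/k)$ and $\eta=\kappa/16$. Then $\log(k/\eta)\le Cr$, and $\min(r,n)/n\le\sqrt{r/n}$. By Lemma 5, we can fix $C_0$ so that $\ell$ is a gauge with $\delta=\sqrt{C_0r/n}$, with probability $0.99$. Theorem 3 gives part 1 with probability at least $0.98$.

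### C.3 Total Variation

Let $\xi=c\varepsilon^2$, and list all $(\xi/k)$-heavy rankings. Pair each with every dispersion on a grid of spacing $\xi/n$. This gives Mallows densities $f_1,\dots,f_m$.

The law of each $g_j$ in Lemma 9 is $C$-Lipschitz in $q$ for total variation, so $M(y,q)$ is $Cn$-Lipschitz. The unlisted components have total weight at most $\xi$. Hence some convex combination $f^*$ of the $f_a$ satisfies $\mathrm{TV}(f^*,D)\le C\xi$.

We use an online form of the convexity argument of van de Geer (1996). For $m$ experts and any $T$ gain vectors with entries in $[0,G]$, Hedge has regret $O(G\sqrt{T\log m})$ (Freund and Schapire, 1997). In round $l$, with Hedge weights $\omega_{l,a}$, put
$$h_l=(1-\xi)\sum_a\omega_{l,a}f_a+\frac\xi m\sum_af_a.$$
Draw a fresh $\pi_l$, and give expert $a$ the gain $f_a(\pi_l)/h_l(\pi_l)\le m/\xi$. Hedge itself gains at most $1/(1-\xi)$ per round. After $T=O(m^2\xi^{-4}\log m)$ rounds, the average of $f^*(\pi_l)/h_l(\pi_l)$ is therefore at most $1+3\xi$.

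Since $2z/(1+z)\le(1+z)/2$, the average of $2f^*(\pi_l)/(f^*(\pi_l)+h_l(\pi_l))$ is at most $1+2\xi$. This function lies in $[0,2]$, so replacing $D$ by $f^*$ changes its expectation by at most $C\xi$. By Cauchy–Schwarz,
$$\sum_\pi\frac{2(f^*)^2}{f^*+h_l}-1=\frac12\sum_\pi\frac{(f^*-h_l)^2}{f^*+h_l}\ge\mathrm{TV}(f^*,h_l)^2.$$
So the average $\bar h$ of the $h_l$ satisfies $\mathbb E\,\mathrm{TV}(f^*,\bar h)^2\le C\xi$. For small $c$, Markov's inequality gives $\mathrm{TV}(\bar h,D)\le\varepsilon$ with probability $0.99$. ∎

## D Proof of Theorem 7

**Proof Sketch:** The noise across a cut can be undone by a signed random permutation of bounded size. This lets us estimate a generating polynomial near $z=1$. Its value at $z=0$ is close to the weight that we want.

### D.1 Inverting a Shuffle

We work in the group algebra $\mathbb R[S_m]$, with the submultiplicative $\ell_1$ norm. The symbol $\otimes$ places elements on consecutive blocks. Let $P_m=\sum_\tau q^{\mathrm{inv}(\tau)}\tau$, and let $P_S$ be the tensor product of these elements over the blocks of $S$. Let $V_S=\sum_uq^{\mathrm{inv}(u)}u$, summed over $S$-shuffles. By Appendix B.1, $P_m=P_SV_S$, and $H_S=V_S/\|V_S\|$ is the law of the shuffle.

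Call an element *$b$-samplable* if it equals $\mathbb E[\zeta\sigma]$ for a random scalar $|\zeta|\le b$ and a random permutation $\sigma$, jointly generated in polynomial time. Its norm is then at most $b$. These bounds add under sums, by choosing a term in proportion to its bound, and they multiply under products.

**Lemma 13.** *There is a constant $\Gamma$ such that $H_S^{-1}$ exists and is $\Gamma^{|S|}$-samplable, for all $n$, $S$ and $q\le1-\mu$. Both $H_S$ and $H_S^{-1}$ are $C^{|S|}$-Lipschitz in $q$.*

*Proof.* We first invert $P_m$. Its invertibility is due to Zagier (1992), and we use the alternating identity of Bożejko and Speicher (1994).

A permutation is an $S$-shuffle exactly when $S$ contains every $a$ for which $a+1$ precedes $a$. Inclusion–exclusion leaves only the reversal $\mathrm{rev}$:
$$\sum_{S\subseteq[m-1]}(-1)^{|S|}V_S=\rho_m:=(-1)^{m-1}q^{\binom m2}\,\mathrm{rev}.\tag{6}$$
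Write $Q_m=P_m^{-1}$ and $Q_S=P_S^{-1}$, with $Q_0=Q_1=1$. For $m\ge2$, the element $(1-\rho_m)^{-1}=(1+\rho_m)/(1-q^{m(m-1)})$ is $\mu^{-1}$-samplable. Substitute $V_\emptyset=1$ and $V_S=Q_SP_m$ into (6). By induction, $Q_m$ exists and
$$Q_m=(1-\rho_m)^{-1}\sum_{S\ne\emptyset}(-1)^{|S|+1}Q_S.$$

So $Q_m$ is $b_m$-samplable, where $b_1=1$ and $b_m=\mu^{-1}\sum_{S\ne\emptyset}\prod_{\text{blocks }I}b_{|I|}$. The set $S$ can be drawn by dynamic programming, and the recursion has fewer than $2m$ nodes.

The partial sums $s_l=\sum_{m\le l}b_m(\mu/6)^m$ satisfy
$$s_l\le\frac\mu6+\frac{s_{l-1}^2}{\mu(1-s_{l-1})}.$$
By induction $s_l\le\mu/4$, so $b_m\le(6/\mu)^m$.

Define $G_m=\sum_S(-1)^{|S|}Q_S$. By (6), $G_m=\rho_mQ_m$, which is $q^{\binom m2}(6/\mu)^m$-samplable. Let $G_S$ be the tensor product over blocks. Then $G_S=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}Q_{S'}$, and summing over $S$ gives
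$$Q_n=\sum_{S\subseteq[n-1]}G_S.\tag{7}$$

Group these terms by the block, if any, that crosses cut $i$:
$$Q_n=Q_i\otimes Q_{n-i}+\sum_{a=1}^{i}\sum_{b=1}^{n-i}Q_{i-a}\otimes G_{a+b}\otimes Q_{n-i-b}.$$
Multiplying on the right by $P_i\otimes P_{n-i}$ gives
$$V_{\{i\}}^{-1}=1+\sum_{a,b}(1\otimes G_{a+b}\otimes1)\Big[(Q_{i-a}\otimes1)P_i\ \otimes\ (1\otimes Q_{n-i-b})P_{n-i}\Big].$$
The two factors in brackets are shuffle sums. They are nonnegative, with masses $Z_i/Z_{i-a}\le\mu^{-a}$ and $Z_{n-i}/Z_{n-i-b}\le\mu^{-b}$. Since $\|V_{\{i\}}\|\le1/p$, the inverse of $H_{\{i\}}$ is $\Gamma$-samplable with
$$\Gamma=p^{-1}\Big(1+\sum_{m\ge2}m\,(6/\mu^2)^m(1-\mu)^{\binom m2}\Big)<\infty.$$

Next, $H_{\{i\}}=p_iV_{\{i\}}$ has derivative of norm at most $2|p_i'|/p_i\le C$. The derivative of its inverse then has norm at most $C\Gamma^2$. Finally, adding the cuts one at a time writes $H_S$ as a product of $|S|$ single-cut shuffle laws, each inside a block. ∎

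### D.2 Estimating a Weight

There are at most $1/\varepsilon$ components, so Appendix C.2 gives a list $L$ of size at most $B\le\varepsilon^{-C}$ that contains every center. Fix $x\in L$, and let $\omega(q)$ be either $1$ or $q$. It suffices to estimate $\mathbb E[\omega(q)\mathbf 1\{y=x\}]$ to within $\varepsilon^2/8$. We then keep those $x$ whose estimated weight is at least $\varepsilon/2$, and take a ratio to estimate $\bar q(x)$.

Let $R=\lceil C_4\log(1/\varepsilon)\rceil$. Call $x'\in L$ *near* if its cut distance from $x$ is at most $R$, and *far* otherwise. Let $E$ be the set of rankings strictly closer in cut distance to $x$ than to every far $x'$, and put $u(y,q)=\mathbb P(\pi\in E\mid y,q)$. By Lemma 10,
$$u(x,q)\ge1-4Be^{-c_1R},\qquad u(y,q)\le4e^{-c_1R}\quad\text{for far }y.$$

Let $\mathcal S$ consist of all subsets of $S(x',x)$ for near $x'$. For $S\in\mathcal S$, let $\Pi_S$ be the linear map that keeps the rankings $\rho$ with $S\subseteq S(\rho,x)$ and sends the others to zero. Define
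$$\chi_S(\pi,q)=\omega(q)\,\big\langle\Pi_S(\pi H_S^{-1})\,H_S,\ \mathbf 1_E\big\rangle.$$
Given $(y,q)$, the mean of $\pi H_S^{-1}$ is $yP_S/\|P_S\|$. This is supported on $y\mathcal B_S$, whose members have the same top sets as $y$ at the cuts in $S$. Hence
$$\mathbb E[\chi_S(\pi,q)\mid y,q]=\omega(q)\,u(y,q)\,\mathbf 1\{S\subseteq S(y,x)\}.$$

By Lemma 13, $\chi_S$ has an unbiased estimate bounded by $\Gamma^R$, and it is $C^R$-Lipschitz in $q$. Replacing $q$ by $\ell(\pi)$ changes its mean by at most $C^R\,\mathbb E|\ell(\pi)-q|$. Apply Lemma 5 with $\eta$ a sufficiently large power of $\varepsilon$. For $n\ge\varepsilon^{-C}$, this bias is at most $e^{-c_1R}/2$.

So with $\varepsilon^{-C}$ samples we obtain estimates $\hat m(S)$ within $e^{-c_1R}$ of $\mathbb E\chi_S(\pi,q)$. With probability $0.98$ this holds for all $x$, $S$ and $\omega$.

Consider the polynomial
$$F(z)=\mathbb E\big[\omega(q)\,u(y,q)\,\mathbf 1\{y\text{ near}\}\,z^{|S(y,x)|}\big].$$
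It has degree at most $R$, and its coefficients are nonnegative with sum at most one. Its Taylor coefficient $F^{(s)}(1)/s!$ is the contribution of the near centers to $\sum_{S\in\mathcal S,|S|=s}\mathbb E\chi_S(\pi,q)$.

Put $\theta=c_1/2$. Since $\sum_{S\in\mathcal S}\theta^{|S|}\le B(1+\theta)^R$,
$$\sum_{s=0}^R\theta^s\Big|\frac{F^{(s)}(1)}{s!}-\sum_{S\in\mathcal S,\,|S|=s}\hat m(S)\Big|\le\xi:=5Be^{-c_1R/2}.\tag{8}$$

By linear programming, find any $\hat F$ of degree at most $R$ that satisfies (8) and has nonnegative coefficients with sum at most one. Then $|F-\hat F|\le2$ on the unit circle. Also $|F-\hat F|\le2\xi$ on the arc $|z-1|\le\theta$, which covers at least a $\theta/4$ fraction of the circle. For $\xi\le1$, subharmonicity of $\log|F-\hat F|$ gives
$$|F(0)-\hat F(0)|\le2\xi^{\theta/4},$$
a subarc estimate of the kind studied by Borwein and Erdélyi (1997). Finally, $F(0)$ is within $4Be^{-c_1R}$ of the target. For large $C_4$, the two errors sum to at most $\varepsilon^2/8$. ∎

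## E Proof of Theorem 8

**Proof Sketch:** We approximate the derivative of $M(\mathrm{id},q)$ in two ways. One varies the center, and the other varies the dispersion.

Write $M_q=P_n/Z_n$, and evaluate derivatives at $q=1/4$. Let $J_0=\lfloor\log n/(8\log\log n)\rfloor$ and $J=J_0^2$.

*Varying the center.* We have $M_q'=\mathcal LM_q$, where $\mathcal L=-P_nQ_n'-Z_n'/Z_n$. The coefficients of $\mathcal L$ sum to zero. Two items adjacent in the center are inverted with probability $q/(1+q)$, so $\|\mathcal L\|\ge\|M_q'\|\ge2/(1+q)^2>5/4$. Differentiating (7) gives
$$P_nQ_n'=\sum_{m\ge2}\ \sum_{a+m+b=n}\big[P_n(Q_a\otimes1\otimes Q_b)\big]\,(1\otimes G_m'\otimes1).$$
From $G_m=\rho_mQ_m$ and $Q_m'=-Q_mP_m'Q_m$, we get $\|G_m'\|\le C^m4^{-\binom m2}$.

By the mirrored factorization, the bracket equals $\sum_{u\in\mathcal U}q^{\mathrm{inv}(u)}u$ for a set $\mathcal U$ of inverse shuffles. By (2), for every $z\in[0,1)$,
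$$\sum_{u\in\mathcal U}z^{\mathrm{inv}(u)}=\frac{Z_n(z)}{Z_a(z)Z_b(z)}\le(1-z)^{-m}e^{2/(1-z)}.\tag{9}$$

Keep only the terms with $m\le J_0$ and $\mathrm{inv}(u)\le J$. By (9) at $z=1/2$, the discarded terms have total norm at most $Cne^{-cJ}$. By (9) at $z=1-1/J_0$, each $\mathcal U$ retains at most $e^{4J_0}J_0^{J_0}$ members. Each retained $G_m'$ has at most $J_0!$ terms, so at most $n^{3/2}$ permutations remain for large $n$.

Reset the identity coefficient so that the coefficients sum to zero, and call the result $\mathcal L^\circ$. Then
$$\|\mathcal L^\circ-\mathcal L\|\le Cne^{-cJ},\qquad1\le\|\mathcal L^\circ\|\le Cn.$$
In particular, some $y^*\ne\mathrm{id}$ has $|\mathcal L^\circ(y^*)|\ge1/(2n^2)$.

*Varying the dispersion.* Let $\varrho=1/(16n^2)$ and $h=\varrho/(4J)$. For complex $z$ with $|z-q|\le\varrho$, every $(z/q)^{\mathrm{inv}(\pi)}$ is within $1/7$ of one. Hence $|M_z(\pi)|\le2M_q(\pi)$.

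Differentiate the interpolating polynomial on the nodes $q+jh$, $|j|\le J$. This gives the centered difference coefficients $a_0=0$ and
$$a_j=\frac{(-1)^{j+1}(J!)^2}{jh\,(J-j)!\,(J+j)!}.$$
They sum to zero and satisfy $|a_j|\le1/h$. The interpolation remainder and Cauchy's estimate, applied to each $\pi$, give
$$\Big\|M_q'-\sum_ja_jM_{q+jh}\Big\|\le2\,(2/\varrho)^{2J+1}(J!)^2h^{2J}\le\frac4\varrho\,4^{-J}.$$

*The two populations.* Form the signed measure $\lambda$ with mass $\mathcal L^\circ(y)$ at $(y,q)$ and mass $-a_j$ at $(\mathrm{id},q+jh)$. For large $n$, it has total mass zero, norm at most $n^3$, and at most $n^2$ atoms.

Let $\lambda_\pm$ be its positive and negative parts, and let $\upsilon$ be uniform on its atoms other than $(y^*,q)$. Define
$$\nu_\pm=\frac{\lambda_\pm}{2n^3}+\Big(1-\frac{\|\lambda_+\|}{2n^3}\Big)\upsilon.$$
All weights are at least $n^{-6}$, and $y^*$ is a center of exactly one of the two populations. Their laws differ in norm by at most
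$$\Big\|\mathcal L^\circ M_q-\sum_ja_jM_{q+jh}\Big\|\le Cn^2e^{-cJ}.$$
Since $J$ has order $(\log n/\log\log n)^2$, the theorem follows. ∎
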